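# Episodic Reinforcement Learning with Structured Stage Dependence: Minimax Rates Between $H^2$ and $H^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding an $\varepsilon$-optimal policy in an episodic MDP takes about $H^2SA/\varepsilon^2$ episodes when all stages share one transition kernel, and $H^3SA/\varepsilon^2$ when each stage has its own. We determine the minimax sample complexity and regret in between, up to logarithmic factors and a lower-order term. The answer is not obtained by counting kernels. If the transitions are affine in the stage, the horizon factor is still $H^2$. If they are quadratic, or polynomial of any higher fixed degree, it is $H^{7/3}$, given enough states. If they lie in a known $m$-dimensional space of functions of the stage, the worst case is $H^2$ for $m\le2$, $H^{7/3}$ for $m=3$, and $\min\{mH^{5/2},H^3\}$ for $m\ge4$. We also find the minimax rates for transitions that are Hölder smooth in the stage, of any order $\beta\ge1$.

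## 1. Introduction

An episodic Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$ has a transition kernel $p_h$ for each stage $h$. Minimax theory has concentrated on two cases: the kernels are all equal, or they are unrelated. Many finite-horizon problems fall in between, since demand follows the time of day and equipment wears out gradually. We ask how hard learning is when $p_h$ depends on $h$ in a structured way.

**Bounds at the two extremes.** Dann and Brunskill (2015) proved a sample complexity lower bound of order $H^2SA/\varepsilon^2$ for equal kernels. For unrelated kernels, Domingues et al. (2021) proved a lower bound of order $H^3SA/\varepsilon^2$, and gave a full proof of the $\sqrt{H^3SAT}$ regret bound stated by Jin et al. (2018). Both cases have matching upper bounds up to logarithms (Azar et al., 2017; Zhang et al., 2021; Ménard et al., 2021; Zhang et al., 2024). For unrelated kernels, Zamir et al. (2026) remove the logarithms from the leading term.

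The factor $H^2$ is just the squared range of the return. Learning with equal kernels is therefore called *horizon-free* (Jiang and Agarwal, 2018; Zhang et al., 2021; Zhou et al., 2026). The instances of Domingues et al. explain the third factor of $H$ by a count: $H$ kernels hide a bandit with $H$ times as many arms. This suggests that kernels spanning an $m$-dimensional space should cost $mH^2SA/\varepsilon^2$.

**Bounds for structured models.** Horizon-free bounds for general parametric models, such as those of Zhou and Gu (2022), grow with the number of parameters. That number is $mS^2A$ here, so they cannot confirm this guess. Variation across episodes (Mao et al., 2020) and smoothness in the state and action (Maran et al., 2024) are different kinds of structure. We know of no earlier minimax rates for the classes studied below.

**Our contributions.** We show that the guess is wrong by a power of $H$, and we find the correct rates. The table gives the minimax sample complexity up to logarithms, for $S\ge\sqrt H$ and $\varepsilon\le1/S$. Theorems 5 and 6 cover wider ranges and give the corresponding regret bounds.

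| Dependence of $p_h$ on $h$ | Episodes, in units of $SA/\varepsilon^2$ |
|---|---|
| constant (known) | $H^2$ |
| affine, or any space of dimension 2 | $H^2$ |
| polynomial of fixed degree $\ge2$, or the hardest space of dimension 3 | $H^{7/3}$ |
| the hardest space of dimension $m\ge4$ | $\min\{mH^{5/2},\,H^3\}$ |
| $\beta$-Hölder in $h/H$ | $\min\{H^{7/3}+H^2(H^2/\varepsilon)^{1/\beta},\,H^3\}$ |
| arbitrary (known) | $H^3$ |

Thus a quadratic drift already rules out the horizon-free rate, and no amount of smoothness restores it. Moreover, $\sqrt H$ dimensions can be as hard as $H$ unrelated kernels.

The cause is a conflict between two facts behind the $H^2$ rate. Samples from all stages can be pooled, and the variance of $V^*_{h+1}$ under $p_h$ is on average $O(H)$ rather than $H^2$. A sample borrowed from stage $h'$, however, carries the variance of $V^*_{h+1}$ under $p_{h'}$. This is much larger if the outcome that matters at stage $h$ is rare only near $h$. A nonnegative affine function can nearly vanish only at the ends of the episode, while a quadratic can do so anywhere.

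## 2. Setting and Performance Measures

**Markov decision process.** Each episode starts in a fixed state $s_1$ and has $H$ observed transitions. The kernels $p_h(\cdot|s,a)$ are unknown. The rewards $r_h(s,a)\ge0$ are known, and the total reward from any state and stage is at most $H$ almost surely. This includes rewards in $[0,1]$.

We write $V_h^\pi$ and $V_h^*$ for the value functions, $\rho^\pi$ for the value of a policy from $s_1$, and $\Delta(\pi)=\rho^*-\rho^\pi$ for its suboptimality. Algorithms may be randomized and history-dependent.

**Definition 1.** The *regret* after $T$ episodes is $\sum_{t\le T}\Delta(\pi_t)$, where $\pi_t$ is the policy of episode $t$. An algorithm that stops after $\tau$ episodes and returns $\hat\pi$ is *$(\varepsilon,\delta)$-PAC* on a class if $\mathbb P(\Delta(\hat\pi)\ge\varepsilon)\le\delta$ in every MDP of the class. Its *sample complexity* is $\tau$.

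**Classes of MDPs.** The learner knows which of the following classes it faces.

**Definition 2.** Let $\Phi\subseteq\mathbb R^H$ be a subspace containing the constants. The *linear class* $\mathcal L(\Phi)$ consists of the MDPs in which $h\mapsto p_h(s'|s,a)$ belongs to $\Phi$ for all $(s,a,s')$.

**Definition 3.** Let $\beta\ge1$, $\lambda\in[0,1]$ and $d=\lceil\beta\rceil-1$. An MDP is in the *smooth class* $\mathcal H(\beta,\lambda)$ if, for each $(s,a)$, we have $p_h(\cdot|s,a)=P(h/H)$ for a map $P$ from $[0,1]$ to probability vectors with
$$\|P^{(d)}(u)-P^{(d)}(u')\|_1\le\lambda|u-u'|^{\beta-d}.$$
The case $\lambda=0$ gives polynomials of degree at most $d$.

**Effective number of stages.** All rates are expressed through a number $\kappa$, which is $1$ for equal kernels and $H$ for unrelated ones. For linear classes of dimension $m$, set
$$
\kappa=\begin{cases}1&m\le2,\\ \min\{S,H^{1/3}\}&m=3,\\ \min\{mS,\;m\sqrt H,\;H\}&m\ge4.\end{cases}\tag{1}
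$$
For smooth classes, let $\kappa_0=1$ if $\beta\le2$ and $\kappa_0=H^{1/3}$ if $\beta>2$. For regret and for sample complexity, respectively, set
$$
\kappa=\min\Big\{H,\ \kappa_0+\Big(\frac{\lambda^2H^2T}{SA}\Big)^{\frac1{2\beta+1}}\Big\},
\qquad
\kappa=\min\Big\{H,\ \kappa_0+\Big(\frac{\lambda H^2}{\varepsilon}\Big)^{\frac1\beta}\Big\}.\tag{2}
$$

The symbols $\lesssim$ and $\gtrsim$ hide constants that depend at most on $\beta$. The notation $\widetilde O$ also hides powers of logarithms of $S,A,H,T,1/\varepsilon$ and $1/\delta$.

## 3. Lower Bound Recipe

Like Domingues et al. (2021), we compare each hard MDP with a reference MDP from which a perturbation has been removed. Like Jin et al. (2018), we use decisive transitions of probability about $1/H$. The new feature is that the decisive next state changes during the episode, and is rare only while it is decisive. In Sections 3 and 4 we assume $S\ge8$, $A\ge2$ and $H\ge16$.

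### 3.1 Hard MDP instances

Fix a window length $w$ and a number $k\le S/4$ of *tickets*. Stage $h$ lies in window $i(h)=\lceil h/w\rceil$. Window $i$ carries the ticket $j_i\in[k]$ with $j_i\equiv i\pmod k$, and we say that ticket $j_{i(h)}$ *wins* at stage $h$.

Choose a function $g_j:[H]\to[1,\infty)$ for each ticket and a function $f_i:[H]\to[0,1]$ for each window, such that:

* **(C1)** For every $h$, we have $\sum_jg_j(h)\le4H$, and the winning ticket has $g_j(h)\le2$.
* **(C2)** Windows with the same ticket have functions $f_i$ with disjoint supports.
* **(C3)** We have $f_{i(h)}(h)=1$ for at least $H/32$ even stages $h\le H/2$.

The MDP has $S_0=\lfloor S/2\rfloor$ *decision states*, ticket states $o_1,\dots,o_k$, a blank state $o_0$ where episodes start, and an absorbing terminal state. Any remaining states are absorbing and unused.

In a state $o_j$, action 1 *cashes* and leads to the terminal state. Every other action leads to a uniformly random decision state. Cashing at stage $h+1$ the ticket that wins at stage $h$ pays $H-h-1$. All other rewards are zero.

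Fix an amplitude $\zeta\in(0,1]$. An instance is specified by a *good action* $a^*(s,i)$ for each decision state $s$ and window $i$. From a decision state,
$$
p_h(o_j|s,a)=\frac1{16H}\Big(g_j(h)+\zeta\sum_{i:\,j_i=j}f_i(h)\,\mathbb 1\{a=a^*(s,i)\}\Big),\qquad j\in[k],
$$
and the remaining probability goes to $o_0$. By (C1) and (C2), $o_0$ has probability at least $1/2$ and the winning ticket has probability at most $1/(4H)$. Only these transitions depend on $h$.

**Rewards in $[0,1]$.** The lump sum can be paid in instalments, using $wk$ extra states arranged in a deterministic cycle $z\mapsto z+1\bmod wk$. Cashing ticket $j$ enters the cycle at position $wj$. Position $z$ pays 1 at stage $h'$ if $(z-h'+2)\bmod wk<w$.

A ticket $j$ drawn at stage $h$ enters the cycle at stage $h+2$, and from then on $z-h'+2\equiv wj-h$. It therefore earns $H-h-1$ if it wins at stage $h$, and nothing otherwise. All our families have $wk\le2H$, so $S\ge9H$ leaves room for the cycle.

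### 3.2 Change of distribution

The information that an episode can reveal about one window is governed by
$$
\mathcal I=\max_i\sum_{h=1}^H\frac{f_i(h)^2}{g_{j_i}(h)}\le H .
$$

**Lemma 4.** Draw the good actions independently and uniformly. Let $K\ge1$ be an integer with $K\zeta^2\le S_0AH/(4\mathcal I)$. Any policy $\hat\pi$, possibly history-dependent, that is chosen after at most $K-1$ episodes satisfies
$$\mathbb P\big(\Delta(\hat\pi)\ge2^{-14}\zeta H\big)\ge2^{-9}.$$

**Proof.** Modify $\hat\pi$ so that it cashes exactly the winning tickets. Payoffs decrease with the stage and losing tickets pay nothing, so this cannot increase $\Delta(\hat\pi)$. The modified policy reaches each even stage in a decision state with probability at least $7/8$.

**Cost of a mistake.** The blank state and all losing tickets have the same optimal value, which is at most $H\cdot\frac H2\cdot\frac1{4H}=H/8$. A winning ticket drawn at $h\le H/2$ is worth at least $H/4$ more. At a stage counted in (C3), any action other than $a^*(s,i(h))$ therefore has a gap of at least $\zeta/64$.

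Every gap in a decision state is at most $\zeta/16$. Since $\Delta(\hat\pi)$ is the expected sum of the gaps, we always have $\Delta(\hat\pi)\le2^{-5}\zeta H$.

**Comparison with a reference MDP.** Fix $(s,i)$ and all other good actions. Consider the learning episodes followed by one test episode of $\hat\pi$. Let $\mathbb P_a$ be their law when $a^*(s,i)=a$, and $\mathbb P_0$ their law when the perturbation for $(s,i)$ is removed.

The divergence $\mathrm{KL}(\mathbb P_0,\mathbb P_a)$ is the sum, over stage-state-action triples, of the expected number of visits under $\mathbb P_0$ times the divergence between the transitions (Domingues et al., 2021, Lemma 5). The transitions differ only at $(h,s,a)$, where mass $\zeta f_i(h)/(16H)$ moves from $o_0$ to $o_{j_i}$. Bounding KL by $\chi^2$, one visit contributes at most $\zeta^2f_i(h)^2/(8Hg_{j_i}(h))$. At each stage, the expected number of visits to $s$ is at most $K/S_0$. Hence
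$$
\frac1A\sum_a\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le\frac{K\zeta^2\mathcal I}{8HS_0A}\le\frac1{32}.
$$
By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/8$.

**Probability of a mistake.** Fix an even stage $h$ in window $i$. Let $Z_a$ be the probability, given the history through stage $h-1$ of the test episode, that $\hat\pi$ would play $a$ if the next state were $s$. Set $Z_a=0$ if a ticket has already been cashed in that episode. Since $\sum_aZ_a\le1$,
$$\frac1A\sum_a\mathbb E_aZ_a\le\frac1A+\frac18\le\frac58 .$$
The decision state at stage $h$ is uniform. Averaging over $s$ and the other good actions, a mistake at stage $h$ has probability at least $\frac78-\frac58=\frac14$.

It follows that $\mathbb E\Delta(\hat\pi)\ge\frac H{32}\cdot\frac14\cdot\frac\zeta{64}=2^{-13}\zeta H$. Together with $\Delta(\hat\pi)\le2^{-5}\zeta H$, this proves the lemma. ∎

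## 4. Sample Complexity and Regret Lower Bounds

**Theorem 5.** For each $m\le H$ there is a space $\Phi$ of dimension at most $m$ such that the following holds on $\mathcal L(\Phi)$, with $\kappa$ given by (1) and divided by $\log H$ when $m\ge4$.

1. For $\varepsilon\le2^{-14}H$ and $\delta\le2^{-10}$, every $(\varepsilon,\delta)$-PAC algorithm has $\mathbb E[\tau]\gtrsim\kappa H^2SA/\varepsilon^2$ in some MDP of the class.
2. Every algorithm has expected regret $\gtrsim H\min\{T,\sqrt{\kappa SAT}\}$ in some MDP of the class.

Both statements also hold on $\mathcal H(\beta,\lambda)$ with $\kappa$ given by (2), provided that $S\ge H^{1/3}$ when $\beta>2$. If $S\ge9H$, all rewards can be taken in $[0,1]$.

**Proof.** We first show that a family from Section 3.1 gives both bounds with $H/\mathcal I$ in place of $\kappa$. Any upper bound on $\mathcal I$ may be used for this, capped at $H$.

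For the regret, take $\zeta=\min\{1,\sqrt{S_0AH/(4\mathcal IT)}\}$ and apply Lemma 4, with $K=T$, to the policy of each episode. The expected regret under the prior is at least $2^{-23}\zeta HT$.

For the sample complexity, take $\zeta=2^{14}\varepsilon/H$ and $K=\lfloor S_0AH/(4\mathcal I\zeta^2)\rfloor\ge1$. Interrupt the algorithm after $K-1$ episodes. Lemma 4 gives $\delta+\mathbb P(\tau\ge K)\ge2^{-9}$, so $\mathbb E[\tau]\ge2^{-10}K$ under the prior.

It remains to choose the families.

**Constant kernels.** Take $w=H$, $k=1$ and $g_1=f_1=1$. This family belongs to every class and has $H/\mathcal I=1$.

**Quadratic kernels.** Let $w=\big\lceil H/\lfloor\min\{S/4,H^{1/3}\}\rfloor\big\rceil$. Give each of the $k=\lceil H/w\rceil$ windows its own ticket, and set
$$g_j(h)=1+(h/w-j)^2,\qquad f_i\equiv1 .$$
We have $g_j\le2$ on window $j$, and $\sum_jg_j(h)\le k(1+k^2)\le2H$ for all real $h\in[0,H]$. Thus (C1)–(C3) hold. Moreover,
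$$\mathcal I\le\sum_{h\in\mathbb Z}\frac1{1+(h/w)^2}\le5w,\qquad\text{so}\qquad H/\mathcal I\gtrsim\min\{S,H^{1/3}\}.$$
The family lies in $\mathcal L(\mathrm{span}\{1,h,h^2\})$, and in $\mathcal H(\beta,\lambda)$ for all $\beta>2$ and $\lambda\ge0$.

**Dimension $m\ge4$.** Let $k=q^2$ be the largest square not exceeding $\min\{S/4,\sqrt H\}$. Set $M=\min\{m-3,\lfloor H/k\rfloor\}$ and $w=\lceil H/(Mk)\rceil$. Divide the windows into at most $M$ groups of $k$ consecutive windows, the last possibly shorter.

Identify the tickets with the points $z_j$ of the grid $\{1,\dots,q\}^2$, and let $z(h)$ be the point of the ticket that wins at stage $h$. Set
$$g_j(h)=1+\|z(h)-z_j\|_2^2,\qquad f_i=\text{indicator of the group of window }i .$$
Since $\sum_jg_j\le k(1+2k)\le3H$, conditions (C1)–(C3) hold. Every transition probability lies in the span of the group indicators, the two coordinates of $z(h)$, and $\|z(h)\|_2^2$. This span contains the constants and has dimension at most $m$. Finally,
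$$\mathcal I\le w\max_j\sum_{j'}\frac1{1+\|z_{j'}-z_j\|_2^2}\lesssim w\log H,$$
so $H/\mathcal I\gtrsim Mk/\log H\gtrsim\min\{mS,m\sqrt H,H\}/\log H$.

**Smooth bumps.** Take $k=1$, $g_1=1$ and $4\le w\le H/2$. Let $f_i(h)=\varphi(h/w-i+1)$, where $\varphi:\mathbb R\to[0,1]$ is smooth, vanishes outside $(0,1)$, and equals 1 on $[1/4,3/4]$.

The first half of the episode contains at least $H/(4w)$ windows, each with at least $w/8$ even stages where $f_i=1$. Thus (C1)–(C3) hold, and we use the bound $\mathcal I\le w$. The Hölder constant of the kernels is $\lesssim(\zeta/H)(H/w)^\beta$. With the above choices of $\zeta$, it is at most $\lambda$ whenever $H/w$ is below a small constant times the $\lambda$-dependent term in (2).

Take the smallest such $w\ge4$. If it exceeds $H/2$, that term is $O(1)$ and the constant family suffices. The constant and quadratic families supply the term $\kappa_0$, which completes (2). ∎

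## 5. Matching Upper Bounds

**Theorem 6.** Consider $\mathcal L(\Phi)$ for any $\Phi$ of dimension $m$, with $\kappa$ given by (1), or $\mathcal H(\beta,\lambda)$, with $\kappa$ given by (2).

1. For $\varepsilon\le H$, there is an $(\varepsilon,\delta)$-PAC algorithm with $\tau=\widetilde O\big(\kappa H^2SA/\varepsilon^2+H^2S^2A/\varepsilon\big)$.
2. For each $T$, there is an algorithm whose regret is $\widetilde O\big(H\sqrt{\kappa SAT}+H^2S^2A\big)$ with probability at least $1-\delta$.

These bounds match Theorem 5 up to logarithms when $\varepsilon\le\kappa/S$ and when $T\ge H^2S^3A/\kappa$, respectively.

### 5.1 Sharing samples between stages

We estimate $p_h(s'|s,a)$ by a linear combination of the frequencies of $s'$ at different stages. The coefficients may depend on $s'$, so each next state can use the stages where its frequency has low variance.

A *weight system* is a family of closed sets $\mathcal W_h\subseteq\mathbb R^H$, where $\mathcal W_h$ contains the unit vector $e_h$. Fix $(s,a)$ and abbreviate $p_y(s')=p_y(s'|s,a)$. The *bias* of the system is
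$$\max_h\sum_{s'}\sup_{\alpha\in\mathcal W_h}\Big|\sum_y\alpha_yp_y(s')-p_h(s')\Big| .$$

For nonnegative vectors $\sigma$ and $G$ indexed by states, let
$$\Psi(\sigma,G)=\min_{c\ge0}\Big\{c+H\sum_{s'}\big(\sigma(s')-cG(s')\big)_+\Big\}.$$
Writing $\sigma\le cG+(\sigma-cG)_+$ shows that
$$
\sum_{s'}\sigma(s')u(s')^2\le\Psi(\sigma,G)\Big(\sum_{s'}G(s')u(s')^2+\frac1H\Big)\qquad\text{whenever }|u|\le1.\tag{3}
$$

Given a sequence $y_1,y_2,\dots$ of at most $HT$ stages and a floor $\vartheta\in[1/T,1/S]$, define
$$
G_i(s')=p_{y_i}(s')+\vartheta,\qquad
\sigma_i(s')=\min\Big\{\sum_{j\le i}\omega_j^2G_j(s')\ :\ \sum_{j\le i}\omega_je_{y_j}\in\mathcal W_{y_i}\Big\}.
$$
We call such vectors $\omega$ *admissible*. The *cost* of the system is the supremum of $\sum_i\Psi(\sigma_i,G_i)$ over sequences and floors. The bias and cost on a class are the suprema over its MDPs and over $(s,a)$.

**Proposition 7.** Suppose a weight system has bias at most $\eta$ and cost at most $\kappa$ on a class, where $\kappa\ge1$. With probability at least $1-\delta$, the algorithm of Section 5.2 has regret
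$$\widetilde O\big(H\sqrt{\kappa SAT}+H^2\eta T+H^2S^2A\big).$$

**Lemma 8** (proof in Appendices A and B).

1. Every linear class has a weight system with bias at most $1/(HT)$ and cost $\widetilde O(\kappa)$, where $\kappa$ is given by (1).
2. For every integer $k\ge3\kappa_0$ with $\lambda Hk^{-\beta}\le1$, the class $\mathcal H(\beta,\lambda)$ has a weight system with bias $\widetilde O(\lambda k^{-\beta}+1/(HT))$ and cost $\widetilde O(k)$.
3. On any class, the system $\mathcal W_h=\{e_h\}$ has bias zero and cost $\widetilde O(H)$.

**Proof of Theorem 6.** For linear classes, and whenever $\kappa=H$, the regret bound follows directly from Proposition 7 and Lemma 8. For a smooth class with $\kappa<H$, take $k=\lceil3\kappa\rceil$, so that $\lambda k^{-\beta}HT\le\sqrt{kSAT}$. If $\lambda Hk^{-\beta}\le1$, the same two results apply. Otherwise $\sqrt{kSAT}>T$ and the bound is trivial.

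For the sample complexity, run the regret algorithm until its average regret is at most $\varepsilon/8$. For a smooth class, enlarge $k$ by a polylogarithmic factor so that the bias term contributes at most $\varepsilon/16$ per episode. This takes the stated number of episodes.

At least half of the policies played are then $\varepsilon/4$-optimal. Sample $O(\log(2/\delta))$ of them, evaluate each to accuracy $\varepsilon/4$ with $\widetilde O(H^2/\varepsilon^2)$ episodes, and return the best. ∎

### 5.2 The algorithm

From now on we divide the rewards by $H$, so values lie in $[0,1]$. Let $L=C\log(2SAHT/\delta)$ for a large constant $C$. For a triple $x=(h,s,a)$, a kernel $q$ and functions $v=(v_h)$ with $v_{H+1}=0$, write $qv$ and $\mathrm{Var}_qv$ for the mean and variance of $v_{h+1}$ under $q(\cdot|x)$. A relation holds *along* a deterministic policy $\pi$ if it holds at all triples $(h,s,\pi_h(s))$, with $v$ standing for $v_h(s)$.

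Adaptive sampling could bias the estimates for different next states in the same direction. To prevent this, each phase has a *pilot* that fixes the policies, sample sizes and coefficients, followed by a *replay* that supplies fresh samples.

The phases have parameters $n=1,2,4,\dots$, and the algorithm stops after $T$ episodes. Each phase inherits an estimate $\hat\rho(\pi)$ of the value of every deterministic Markov policy, initially zero. It uses $\gamma=\sqrt{\kappa SA/n}$ and an absolute constant $C_0$ fixed in the proof.

**Pilot.** For $t=1,\dots,n+1$, let $N_t(x)$ and $\bar p_t(\cdot|x)$ be the visit counts and empirical transitions of the first $t-1$ episodes of this pilot, with $\bar p_t$ uniform at unvisited triples. Call $x$ *known* if $N_t(x)\ge3SL$. For known $x=(h,s,a)$, define
$$
\hat G_t(s'|x)=\bar p_t(s'|x)+\frac L{N_t(x)},\qquad
\hat\sigma_t(s'|x)=\min_\alpha\sum_y\alpha_y^2\,\frac{\hat G_t(s'|y,s,a)}{N_t(y,s,a)} .
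$$
The minimum is over $\alpha\in\mathcal W_h$ supported on the stages $y$ for which $(y,s,a)$ is known. Set
$$\psi_t=\Psi(\hat\sigma_t,\hat G_t),\qquad\nu_t=SL/N_t,\qquad b_t=\min\{1,\ L\psi_t/\gamma+\nu_t\},$$
and set $b_t=1$ at unknown triples. Along each $\pi$, define $\bar W_t^\pi=\min\{1,b_t+\bar p_t\bar W_t^\pi\}$. In episode $t\le n$, play
$$\pi_t\in\arg\max_\pi\ \hat\rho(\pi)+8C_0\bar W_t^\pi(s_1).$$

**Replay.** Symbols without the index $t$ refer to $t=n+1$. Play each of $\pi_1,\dots,\pi_n$ eight more times. For known $x$, let $\tilde p(\cdot|x)$ be the empirical distribution of the first $N(x)$ replay transitions from $x$, or any distribution if there are too few. With $\alpha^{x,s'}$ attaining $\hat\sigma(s'|x)$, put
$$\hat p(s'|x)=\sum_y\alpha_y^{x,s'}\,\tilde p(s'|y,s,a).$$

**Evaluation.** Along each $\pi$, set $\hat V^\pi=0$ at unknown triples. At known triples, set
$$\hat V^\pi=\mathrm{clip}_{[0,1]}\Big(r+\bar p\hat V^\pi+\hat p\big(\hat V^\pi-\bar p\hat V^\pi\big)\Big).$$
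The next phase inherits $\hat\rho'(\pi)=\hat V_1^\pi(s_1)$.

Several ingredients are borrowed. Bonuses of order $1/N$ appear in Ménard et al. (2021), and sample sizes fixed from separate data appear in Li et al. (2024). The analysis splits value functions around $V^*$ as in Azar et al. (2017), and its induction over phases follows Agarwal et al. (2014).

### 5.3 Proof of Proposition 7

We analyze the last phase as if it were completed, which can only increase the regret.

**A good event.** For known $x=(h,s,a)$, define the noise
$$Z_x(u)=\sum_{s'}u(s')\sum_y\alpha_y^{x,s'}(\tilde p-p)(s'|y,s,a).$$
With probability at least $1-\delta$, the following hold in all phases.

* **(E1)** At all visited triples, $|\bar p_t-p|\le\frac14\big(\sqrt{pL/N_t}+L/N_t\big)$ entrywise.
* **(E2)** The replay visits each known $x$ at least $N(x)$ times.
* **(E3)** We have $Z_x(u)^2\le L\sum_{s'}\hat\sigma(s'|x)u(s')^2$ when $u$ is the indicator of a state, and when $u=V_{h+1}^*-\bar pV^*$.
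* **(E4)** The sum $\sum_t\mathbb E_{\pi_t}\sum_hb_t$ is at most $HL$ plus twice the sum of the bonuses actually visited in the pilot.

Events (E1) and (E4) follow from Bernstein's inequality and its martingale version. For (E2), let $\bar N(x)$ be the sum over $t$ of the probability that $\pi_t$ visits $x$. The same inequalities give $N(x)\le2\bar N(x)+L$, and a replay count of at least $4\bar N(x)-L\ge2N(x)-3L\ge N(x)$.

Note that (E1) implies
$$\tfrac12(p+L/N_t)\le\hat G_t\le2(p+L/N_t).\tag{4}$$

For (E3), condition on a pilot satisfying (E1). Generate the replay transitions from an independent infinite list of samples for each triple. On (E2), $Z_x(u)$ is a sum of independent centered terms, one for each of the first $N(y,s,a)$ entries of each list.

Put $\Sigma=\sum_{s'}\hat\sigma u^2$. By (4), the variance of this sum is at most $2\Sigma$. Since $\hat G\ge L/N$, we have $|\alpha_y^{x,s'}u(s')|/N(y,s,a)\le\sqrt{\Sigma/L}$, so each term is bounded by $2\sqrt{\Sigma/L}$. Bernstein's inequality gives failure probability at most $2e^{-3L/16}$. A union bound finishes the argument, and we work on the good event from here on.

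**One-step errors.** Let $x$ be known at time $t$ and let $|v|\le1$. By (E1), (4) and Cauchy–Schwarz, for $q\in\{p,\bar p_t\}$,
$$
|(\bar p_t-p)v|\lesssim\sqrt{\nu_t\mathrm{Var}_qv}+\nu_t,
\qquad
\sum_{s'}\hat G\,(v-\bar pv)^2\lesssim\mathrm{Var}_pv+\nu_t.\tag{5}
$$
Taking $\alpha=e_h$ gives $\hat\sigma_t\le\hat G_t/N_t$, and hence $\psi_t\le1/N_t$. Apply (E3) to each indicator, then use Cauchy–Schwarz and (5). For every such $v$, even one that depends on the replay,
$$|Z_x(v-\bar pv)|\lesssim\sqrt{\nu_t\mathrm{Var}_pv}+\nu_t.\tag{6}$$

For $V^*$ there is a sharper bound. Counts only grow, so (4) gives $\hat\sigma\le4\hat\sigma_t$. Also, (4) and (5) give $\sum\hat G_t(V^*-\bar pV^*)^2\lesssim\mathrm{Var}_pV^*+\nu_t$. Combining (E3), (3) and $L\psi_t\le\nu_t$,
$$|Z_x(V^*-\bar pV^*)|\lesssim\sqrt{L\psi_t(\mathrm{Var}_pV^*+1/H)}+\nu_t.\tag{7}$$

**Error of the new estimate.** Fix $\pi$ and $t$, and put $Y=\hat V^\pi-V^\pi$. Clipping moves the estimate towards $V^\pi$. Hence, at known triples along $\pi$,
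$$|Y|\le|pY|+\eta+|Z_x(\hat V^\pi-\bar p\hat V^\pi)|.$$
Write $\hat V^\pi=V^*-(V^*-V^\pi)+Y$. Apply (7) to the first term and (6) to the others. The AM–GM inequality gives, for an absolute constant $C'\ge1$,
$$
|Y|\le|pY|+\tfrac13\mathrm{Var}_pY+\chi+C'b_t,
\qquad
\chi=\eta+\gamma\Big(\mathrm{Var}_pV^*+\frac1H\Big)+\frac1{24}\mathrm{Var}_p(V^*-V^\pi).
$$
Where $b_t=1$ this inequality is trivial, so it holds everywhere along $\pi$. Lemma 11, applied to $V^*$ and $V^*-V^\pi$, gives $\mathbb E_\pi\sum_h\chi\le H\eta+3\gamma+\Delta(\pi)/12$.

Define $W_t^\pi=\min\{1,b_t+pW_t^\pi\}$ along $\pi$. Lemma 10 now gives
$$|Y_1(s_1)|\le\tfrac14\Delta(\pi)+3H\eta+9\gamma+3C'W_t^\pi(s_1).$$
By the first bound in (5) and AM–GM, Lemma 10 also applies with $\chi=0$ to $W_t^\pi$ under $\bar p_t$, and to $\bar W_t^\pi$ under $p$. Thus
$$W_t^\pi\lesssim\bar W_t^\pi\lesssim W_t^\pi.\tag{8}$$
We conclude that there is an absolute constant $C_0\ge1$ such that, for all $\pi$ and $t$,
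$$|\hat\rho'(\pi)-\rho^\pi|\le\tfrac14\Delta(\pi)+C_0\big(H\eta+\gamma+\bar W_t^\pi(s_1)\big).\tag{9}$$
This argument did not use how the pilot policies were chosen, so it fixes $C_0$ without circularity.

**Sum of the bonuses.** Fix $(s,a)$ and $l\ge0$. List chronologically the stages $y_1,y_2,\dots$ of the pilot visits to known triples $(y,s,a)$ with $2^l\le N_t<2^{l+1}$. A stage occurs at most $2^l$ times in this list. If the list is nonempty, then $\vartheta=L/2^l$ lies in $[1/T,1/S]$.

Consider the episode $t$ containing the $i$-th entry. Every $y_j$ with $j\le i$ is known and has $N_t\ge2^l$. By (4),
$$\hat G_t(\cdot|y_j,s,a)\le2G_j,\qquad\hat G_t(\cdot|y_i,s,a)\ge G_i/4.$$
For $\alpha=\sum_j\omega_je_{y_j}$, Cauchy–Schwarz gives $\alpha_y^2/N_t(y,s,a)\le\sum_{j:y_j=y}\omega_j^2$. Therefore $\hat\sigma_t\le2\sigma_i$ and $\psi_t\le8\Psi(\sigma_i,G_i)$.

Summing over $(s,a)$ and the $O(L)$ values of $l$, the visited $\psi_t$ add up to $O(\kappa SAL)$. Unknown triples and the terms $\nu_t$ contribute $O(HS^2AL^2)$ to the visited bonuses. By (8) and (E4),
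$$
H\eta+\gamma+\frac1n\sum_{t\le n}\bar W_t^{\pi_t}(s_1)\lesssim
\epsilon_n:=L^2\Big(\sqrt{\frac{\kappa SA}n}+\frac{HS^2A}n\Big)+H\eta.\tag{10}
$$

**Induction over phases.** Let $e_n\ge0$ be the smallest number such that the inherited estimate satisfies $|\hat\rho(\pi)-\rho^\pi|\le\frac12\Delta(\pi)+e_n$ for all $\pi$. The choice of $\pi_t$ implies, for all $\pi$,
$$
8C_0\bar W_t^\pi(s_1)+\tfrac12\Delta(\pi_t)\le\tfrac32\Delta(\pi)+2e_n+8C_0\bar W_t^{\pi_t}(s_1).\tag{11}
$$
Insert (11) into (9), average over $t$, and use (10). Since $\frac14+\frac3{16}\le\frac12$, we obtain $e_{2n}\le e_n/4+O(\epsilon_n)$. We have $e_1\le1\le\epsilon_1$ and $\epsilon_n\le2\epsilon_{2n}$, so $e_n\lesssim\epsilon_n$ for every phase.

Taking $\pi=\pi^*$ in (11) shows that the $9n$ episodes of the phase have regret $O(n\epsilon_n)$. Summing over the powers of two $n\le T$ and multiplying by $H$ completes the proof. ∎

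## 6. Discussion

The dimension of the span of the kernels does not by itself give the price of stage dependence. Positivity also matters. Two-dimensional families are mixtures of two kernels and remain horizon-free. In three dimensions, a family can meet the boundary of the simplex along a curve, which produces the factor $H^{1/3}$. In higher dimensions, samples from distant stages become informative enough to cap the price at $\sqrt H$ per dimension.

Four limitations remain. The bounds match only up to logarithms, and only once the term $H^2S^2A$ is negligible. The algorithm maximizes over policies and is not computationally efficient. For linear classes, we identify the hardest space of each dimension, and a particular space may be easier. Finally, the hard instances use stage-dependent rewards, as do those of Domingues et al. (2021). We do not know the rates when the rewards must also vary smoothly.

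## Appendix A. Linear Classes: Proof of Lemma 8, Parts 1 and 3

For part 3, average the $r$ occurrences of $y_i$ among $y_1,\dots,y_i$. This gives $\sigma_i\le G_i/r$, so the cost is at most $H(1+\log(HT))$. It also covers the term $H$ in (1).

For part 1, let $\phi(y)\in\mathbb R^m$ be the rows of a matrix whose columns are an orthonormal basis of $\Phi$. Then $0<\|\phi(y)\|_2\le1$, and each $y\mapsto p_y(s')$ has a coefficient vector of norm at most $\sqrt H$. With $\xi=1/(SH^2T)$, the system
$$\mathcal W_h=\Big\{\alpha:\ \Big\|\phi(h)-\sum_y\alpha_y\phi(y)\Big\|_2\le\xi\Big\}$$
therefore has bias at most $1/(HT)$.

We use the ridge regression identity, valid for positive $\varrho$ and $c_j$:
$$
\phi^\top\Big(\varrho I+\sum_j\frac{\phi_j\phi_j^\top}{c_j}\Big)^{-1}\phi
=\min_\omega\Big\{\sum_jc_j\omega_j^2+\frac1\varrho\Big\|\phi-\sum_j\omega_j\phi_j\Big\|_2^2\Big\}.\tag{12}
$$
Fix a sequence and a floor. Put $\phi_i=\phi(y_i)$ and $\varrho=\xi^2/(2S)$, and define
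$$
\Lambda_i=\varrho I+\sum_{j\le i}\phi_j\phi_j^\top,\qquad
M_i(s')=\Big(S\varrho I+\sum_{j\le i}\frac{\phi_j\phi_j^\top}{G_j(s')}\Big)^{-1},
$$
$$\ell_i=\phi_i^\top\Lambda_i^{-1}\phi_i,\qquad v_i(s')=\phi_i^\top M_i(s')\phi_i .$$

Taking $\omega$ to be the $i$-th unit vector in (12) gives $v_i\le G_i\le2$. The minimizer for $v_i$ thus has residual at most $\xi$ and is admissible, so $\sigma_i\le v_i$.

Next, use the minimizer for $\ell_i$ in the formula for every $v_i(s')$. Since $\sum_{s'}G_j(s')\le2$, this gives
$$\sum_{s'}v_i(s')\le2\ell_i.\tag{13}$$

Finally, $\ell_i=1-\det\Lambda_{i-1}/\det\Lambda_i\le\log(\det\Lambda_i/\det\Lambda_{i-1})$, and the same holds for $v_i/G_i$ with $M_i^{-1}$. Telescoping, as in Abbasi-Yadkori et al. (2011), gives
$$\sum_i\ell_i=\widetilde O(m),\qquad\sum_i\frac{v_i(s')}{G_i(s')}=\widetilde O(m)\quad\text{for each }s'.\tag{14}$$

### A.1 The bound $mS$

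Take $c=\sum_{s'}v_i(s')/G_i(s')$ in the definition of $\Psi$. The positive parts vanish, and (14) bounds the cost by $\widetilde O(mS)$.

### A.2 The bound $m\sqrt H$

Fix $s'$ and use the potential $\Gamma_i=\mathrm{tr}(M_i\Lambda_i)\ge0$, which starts at $\Gamma_0=m/S$. The Sherman–Morrison formula gives $M_{i-1}-M_i\succeq M_i\phi_i\phi_i^\top M_i/G_i$. Cauchy–Schwarz gives $v_i^2\le\ell_i\,\phi_i^\top M_i\Lambda_iM_i\phi_i$. Using also $v_i\le G_i$,
$$
\Gamma_{i-1}-\Gamma_i=\mathrm{tr}\big((M_{i-1}-M_i)\Lambda_{i-1}\big)-v_i
\ge\frac{\phi_i^\top M_i\Lambda_iM_i\phi_i-v_i^2}{G_i}-v_i
\ge\frac{v_i^2}{\ell_iG_i}-2v_i .
$$
Sum over $i$ and $s'$, and apply (13) and (14):
$$\sum_i\sum_{s'}\frac{v_i(s')^2}{\ell_iG_i(s')}\le m+4\sum_i\ell_i=\widetilde O(m).$$
Now take $c=\sqrt H\,\ell_i$ in the definition of $\Psi$. Since $(v-cG)_+\le v^2/(cG)$,
$$\sum_i\Psi(\sigma_i,G_i)\le\sqrt H\sum_i\ell_i+\sqrt H\sum_i\sum_{s'}\frac{v_i(s')^2}{\ell_iG_i(s')}=\widetilde O(m\sqrt H).$$

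### A.3 Dimensions at most three

We apply Lemma 9. Its condition (R) holds because the minimizer for $\ell_i$ is admissible and has $\|\omega\|_2^2\le\ell_i$.

If $m\le2$, all $p_y$ lie on a segment whose endpoints are probability vectors. One piece with zero defect suffices, and the cost is $\widetilde O(1)$.

If $m=3$, write $p_y=P(z(y))$ with $z(y)\in\mathbb R^2$ and $P$ affine. Let $K$ be the convex hull of the points $z(y)$, and let $B$ be the unit disc. By John's theorem, we can choose coordinates so that $B\subseteq K\subseteq2B$. On $K$ the vector $P$ is a probability vector. Hence $\|\nabla P_{s'}\|_2\le P_{s'}(0)$, and $\sum_{s'}\|\nabla P_{s'}\|_2\le1$.

We use the polygonal approximation of Dudley (1974). Take $k\ge20$ equally spaced points on the boundary of $K+B$, whose length is at most $6\pi$, and project them onto $K$. This gives boundary points $a_j$ and outer unit normals $n_j$, in cyclic order, with
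$$\|a_j-a_{j+1}\|_2\le6\pi/k,\qquad\|n_j-n_{j+1}\|_2\le6\pi/k.$$
Let $t_j$ be the intersection of the supporting lines at $a_j$ and $a_{j+1}$, with $t_j=a_j$ if these lines coincide. Its distance from the segment $[a_j,a_{j+1}]$ is $O(k^{-2})$.

The set $K$ is covered by the $k$ triangles $a_jt_ja_{j+1}$ and at most $k$ triangles with vertices among the $a_j$. Assign each stage to a triangle containing $z(y)$. On each triangle, approximate $p_y$ by the barycentric combination of the positive parts of $P$ at the three vertices. Negative values occur only at the points $t_j$, where $P_{s'}(t_j)\ge-O(k^{-2})\|\nabla P_{s'}\|_2$.

If $P_{s'}(t_j)<0$, then $P_{s'}$ strictly increases from $t_j$ towards both $a_j$ and $a_{j+1}$. So $-\nabla P_{s'}$ lies in the open cone spanned by $n_j$ and $n_{j+1}$. These cones are disjoint, and therefore each $P_{s'}$ is negative at no more than one $t_j$.

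The defects of all the pieces thus sum to $O(k^{-2})$. Lemma 9 bounds the cost by $\widetilde O(k+H/k^2)$, which is $\widetilde O(H^{1/3})$ for $k=\lceil20H^{1/3}\rceil$. ∎

## Appendix B. Smooth Classes: Proof of Lemma 8, Part 2

Divide $[0,1]$ into $k$ equal cells, and assign each stage $y$ to a cell containing $y/H$.

**Polynomial approximation.** For $v\in[-1,1]^S$, the degree-$d$ Taylor polynomial of $v^\top P$ at any point is bounded by 2 on $[0,1]$. Its coefficients are therefore bounded, so $\|P^{(i)}\|_1\lesssim1$ for $i\le d$.

On an interval of length at most $3/k$, the remainder $R$ of the degree-$d$ Taylor expansion at the left endpoint satisfies
$$\sum_{s'}\max|R_{s'}|\le\int\|R'\|_1\lesssim\lambda k^{-\beta}\le1/H.\tag{15}$$

**The weight system.** Let $\phi(y)=(1,z,\dots,z^d)$, where $z\in[0,1]$ is the relative position of $y/H$ in its cell. Put $\xi=1/(2HT)$ and $E=(d+1)\log_2(1+HT/\xi^2)$. Let $\mathcal W_h$ consist of the vectors $\alpha$ supported on the cell of $h$ with
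$$\|\alpha\|_1\le\sqrt E,\qquad\Big\|\phi(h)-\sum_y\alpha_y\phi(y)\Big\|_2\le\xi .$$
By (15), the bias is $\lesssim\xi+\sqrt E\,\lambda k^{-\beta}$.

We verify condition (R) of Lemma 9 with a binning argument in the style of Russo and Van Roy (2013). Take a sequence of stages in one cell. Put each entry, with feature $\phi$, into the first bin whose current contents satisfy $\phi^\top(\xi^2I+\sum_{j\in\text{bin}}\phi_j\phi_j^\top)^{-1}\phi>1$. Each insertion at least doubles the determinant of this matrix, so a bin holds at most $E$ entries.

Suppose an entry goes into bin $r$. By (12), each earlier bin provides coefficients with residual at most $\xi$ and Euclidean norm at most 1, hence $\ell_1$ norm at most $\sqrt E$. Average these $r-1$ vectors with the unit vector of the entry itself. The result is admissible, and it has squared norm at most $1/r$ because the supports are disjoint. These squared norms sum to at most $E(1+\log(HT))$, which proves (R).

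It remains to show that the defects of the $k$ cells sum to $O(k/H)$. Write $P_j=P(j/k)$.

**The case $\beta\le2$.** On cell $j$, use the mixture $(1-z)P_j+zP_{j+1}$. Since $d\le1$, its defect is $O(1/H)$ by (15).

**The case $\beta>2$.** Here $k^{-3}\le1/H$, so the bound $O(1/H)$ in (15) still holds after truncating the Taylor polynomial to degree two. Put $D_j=P_{j+2}-2P_{j+1}+P_j$ for $j\le k-2$, and $D_{k-1}=D_{k-2}$. Then
$$\|D_j\|_1\lesssim k^{-2},\qquad\|D_{j+1}-D_j\|_1\lesssim1/H.$$
On cell $j$, the quadratic interpolant
$$(1-z)^2P_j+2z(1-z)Q_j+z^2P_{j+1},\qquad Q_j=\frac{P_j+P_{j+1}}2-\frac{D_j}4,$$
has error $O(1/H)$ in the sense of (15). Replacing $Q_j$ by its positive part adds at most $\|(Q_j)_-\|_1$ to the defect.

Fix a coordinate $s'$. Call $j\le k-2$ *bad* if $Q_j<0$, that is, if $D_j>2(P_j+P_{j+1})$. Because $P\ge0$, a bad index has $(Q_j)_-\le D_j/4$, and its slope $F_j=P_{j+1}-P_j$ satisfies $|F_j|<D_j/2$.

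Let $j$ and $j'\ge j+2$ both be bad. If $|D_i-D_j|\le D_j/2$ for all $i\in[j,j']$, then
$$F_{j'}=F_j+\sum_{i=j}^{j'-1}D_i>D_j,$$
which contradicts $F_{j'}<D_{j'}/2\le\frac34D_j$. Hence $D_j\le2\sum_{i=j}^{j'-1}|D_{i+1}-D_i|$.

Apply this with $j'$ the second bad index after $j$, so that each increment is used at most twice. The last two bad indices and the last cell each contribute at most $\max_i|D_i|$. Therefore
$$\sum_j(Q_j)_-\lesssim|D_0|+\sum_i|D_{i+1}-D_i| .$$
Summing over $s'$ gives a total defect of $O(k^{-2}+k/H)=O(k/H)$. In both cases, Lemma 9 bounds the cost by $\widetilde O(k)$. ∎

## Appendix C. Technical Lemmas

**Lemma 9.** Fix $(s,a)$ and partition the stages into $k$ pieces. On each piece $Y$, choose nonnegative vectors $v_1,v_2,v_3$ with $\|v_j\|_1\lesssim1$ and weights $\mu_j(y)\in[0,1]$. Define the *defect* of $Y$ as $\theta_Y=\sum_{s'}\theta_Y(s')$, where
$$\theta_Y(s')=\max_{y\in Y}\Big|p_y(s')-\sum_{j=1}^3\mu_j(y)v_j(s')\Big| .$$
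Suppose that the weight system satisfies:

**(R)** Every sequence of at most $HT$ stages in one piece has admissible vectors $\omega^{(i)}$ with $\sum_i\|\omega^{(i)}\|_2^2=\widetilde O(1)$.

Then its cost is $\widetilde O(k+H\sum_Y\theta_Y)$.

**Proof.** Split each piece into blocks according to the three integers $\lfloor\log_2(\mu_j(y)+\vartheta)\rfloor$. Since $\vartheta\ge1/T$, there are $\widetilde O(1)$ blocks per piece. For $y,y'$ in one block we have $\mu_j(y')\le2\mu_j(y)+\vartheta$. Consequently, for a constant $C$,
$$p_{y'}(s')+\vartheta\le C\big(p_y(s')+\vartheta\big)+3\theta_Y(s').$$
Apply (R) to the subsequence that falls in each block. This gives $\sigma_i(s')\le\|\omega^{(i)}\|_2^2\,(CG_i(s')+3\theta_Y(s'))$, and so $\Psi(\sigma_i,G_i)\le\|\omega^{(i)}\|_2^2\,(C+3H\theta_Y)$. Summing over entries and blocks proves the claim. ∎

**Lemma 10.** Let $q$ be a transition kernel, $\pi$ a deterministic policy, $C\ge1$, and $b,\chi\ge0$. Define $W=\min\{1,b+qW\}$ and $U=\chi+qU$ along $\pi$. Suppose that $|Y|\le1$, that $Y_{H+1}=0$, and that along $\pi$
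$$|Y|\le|qY|+\tfrac13\mathrm{Var}_qY+\chi+Cb .$$
Then $|Y|\le3U+3CW$.

**Proof.** Let $X=|Y|+Y^2\le2$. The map $z\mapsto z+z^2$ is increasing and 3-Lipschitz on $[0,1]$, so
$$X\le|qY|+(qY)^2+\mathrm{Var}_qY+3\chi+3Cb\le qX+3\chi+3Cb .$$
We show $X\le3U+3CW$ by backward induction. Where $W=1$, it follows from $X\le2$. Elsewhere $W=b+qW$, and it follows from the display. ∎

**Lemma 11.** If $0\le v\le1$, $v_{H+1}=0$ and $pv\le v$ along $\pi$, then $\mathbb E_\pi\sum_h\mathrm{Var}_pv\le2v_1(s_1)$.

**Proof.** We have
$$\mathrm{Var}_pv=p(v^2)-v^2+(v-pv)(v+pv)\le p(v^2)-v^2+2(v-pv).$$
Both differences telescope in expectation, to $-v_1(s_1)^2$ and $2v_1(s_1)$ respectively. ∎
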